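# Dimension-Free Robustness for Smoothed Overcomplete Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the decomposition of $\sum_{i\le n}a_i^{\otimes 2k}$ when each $a_i\in\mathbb R^d$ is an arbitrary base vector plus a random perturbation of length about $\rho$. Known algorithms for this smoothed model tolerate errors of size $\mathrm{poly}(\rho/d)$. We remove the dependence on $d$.

For rank $n\le d^{k-\eta}$, our polynomial-time algorithm tolerates adversarial error of spectral norm $c\rho^{2k}$, which is optimal up to the constant. With no assumption on the base, it finds for every component a polynomial that isolates it from the others. It then recovers all components with dimension-free error, provided that no direction carries too much of their mass, or that the base is bounded and the next moment tensor is also given. Some such proviso is necessary: at order 4 and rank $\Theta(d^2)$, the best possible error amplification for bounded bases is $\tilde\Theta(\sqrt d)$. The algorithm extends to rank $cd^k$ at polylogarithmic cost.

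The main tool is a resampling argument that turns leave-one-out distances into least singular values without the usual loss of $\sqrt n$.

## 1 Introduction

The moments of many latent variable models are low-rank tensors, and the rank-one components of these tensors are the parameters of the model. This leads to the problem of tensor decomposition: recover $a_1,\dots,a_n\in\mathbb R^d$ from
$$\tilde T=\sum_{i\le n}a_i^{\otimes 2k}+E .$$
We measure the error by $\|E\|$, the spectral norm of its $d^k\times d^k$ reshaping. The problem is *overcomplete* when $n>d$.

Tensor decomposition is NP-hard, so algorithms must assume something about the components. Random components allow strong guarantees, but they have none of the clusters and correlations of real data. Smoothed analysis [BCMV14] lets an adversary choose the components and then perturbs them slightly. At even order, the two models allow essentially the same rank, about $d^k$ [MSS16, BCPV19]. Their known robustness guarantees are far apart.

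**Robustness beyond random components.** Ma, Shi, and Steurer [MSS16] and Hopkins, Schramm, and Shi [HSS19] decompose overcomplete 4-tensors under error of constant or inverse-logarithmic norm, when certain condition numbers are bounded. The latter paper verifies its conditions for random components and leaves a smoothed analysis open. In the smoothed model, all guarantees that we know of require $\|E\|\le\mathrm{poly}(\rho/d)$.

A sharper analysis of the same condition numbers cannot close this gap. Suppose that $d/\log d$ of the base vectors equal one unit vector, and that $\rho$ is constant. Then the fourth and sixth moment matrices have norm $\Omega(d/\log d)$, and both guarantees degrade polynomially. We show that such instances are nevertheless as robustly decomposable as random ones.

### 1.1 Our results

**Definition 1.1.** Vectors $a_1,\dots,a_n$ are *$\rho$-smoothed* if $a_i=b_i+\rho g_i$, where the *base* $b_1,\dots,b_n\in\mathbb R^d$ is fixed and arbitrary, and all coordinates of the vectors $\sqrt d\,g_i$ are independent, with mean zero, variance one and subgaussian norm $O(1)$.

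The error $E$ may be chosen after the perturbations are seen.

**Theorem** (Special case of Theorem 7.1). *Fix $\eta>0$ and $\rho\in(0,1]$. There are constants $C,\varepsilon_0>0$ and a polynomial-time algorithm with the following guarantee. Let $n\le d^{2-\eta}$, and let $a_1,\dots,a_n$ be $\rho$-smoothed with $\|b_i\|\le1$. With high probability, for every $\tilde T=\sum_ia_i^{\otimes4}+E$ with $\|E\|\le\varepsilon_0$:*

1. *If $\|\sum_ib_ib_i^\top\|\le d/\log d$, the algorithm recovers every $a_i$, up to sign, with error at most $C\|E\|$.*
2. *If it is also given $\sum_ia_i^{\otimes5}+E'$, then with no further condition on the base it recovers every $a_i$ with error at most $C(\|E\|+\|E'\|)$.*

The average eigenvalue of $\sum_ib_ib_i^\top$ is at most $d^{1-\eta}$. So the condition in part 1 allows bases that are far from isotropic, including the clustered example above.

The full theorem covers every even order, every $\rho>0$, bases of any length, and rank up to $cd^k$. The rank enters through
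$$L=\frac{\log d}{\log(d^k/n)} ,$$
which is at most $1/\eta$ when $n\le d^{k-\eta}$ and at most $\log d$ throughout. For every base, the algorithm isolates all components when $\|E\|\le c\rho^{2k}/L^2$. An error of norm about $\rho^{2k}$ can erase a component, so this is optimal up to the factor $L^2$ and a constant.

The only remaining loss occurs when the coordinates of an isolated component are read off along heavily loaded directions. In the setting of the special case, it is $O(\sqrt{\log d})$ outside a computable subspace of dimension $O(n/d)$ (Remark 7.2). On the whole space it is $\tilde O(1+\sqrt{n/d})$, and Theorem 9.2 shows that this is optimal for all estimators when $n=\Theta(d^2)$.

The analysis also gives the following bound on smoothed tensor powers.

**Theorem** (Part of Theorem 8.1). *If $a_1,\dots,a_n$ are $\rho$-smoothed and $n\le cd^k$, then with high probability the matrix with columns $a_i^{\otimes k}$ has least singular value at least $c\rho^k/\sqrt L$.*

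The bound in [BCPV19] is $\Omega((\rho/d)^k/\sqrt n)$. Ours is optimal up to a constant for $n\le d^{k-\eta}$, because for the zero base the columns have length about $\rho^k$.

Our algorithm uses semidefinite programming, and its running time is a much larger polynomial than that of [HSS19]. Its failure probability is an arbitrarily small inverse polynomial, whereas earlier smoothed analyses have exponentially small failure probability. It also requires the rank-one terms to have positive coefficients.

### 1.2 Related works

| Algorithm | Order | Components | Rank | Error tolerated |
|---|---|---|---|---|
| [DCC07] | 4 | generic | $cd^2$ | not analyzed |
| [HSS19] | 4 | random (99% recovered) | $d^2/\mathrm{polylog}\,d$ | $c/\log d$ |
| [MSS16] | 4 | smoothed | $d^2/10$ | $\mathrm{poly}(\rho/d)$ |
| [BCPV19] | $2k$ | smoothed | $cd^k$ | $\mathrm{poly}(\rho/d)$ |
| this paper | $2k$ | smoothed | $d^{k-\eta}$ | $c\rho^{2k}$ |
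| this paper | $2k$ | smoothed | $cd^k$ | $c\rho^{2k}/\log^2d$ |

*Table 1. The last two rows give the tolerance for isolating all components. Recovering their coordinates from $\tilde T$ alone costs the further factor $1+\gamma$ defined in Section 7.*

**FOOBI and lifting.** The FOOBI algorithm [DCC07] looks for fully symmetric tensors whose rows and columns lie in the column space of the input. Robust versions appear in [MSS16, BCPV19], and [HSS19] gives a faster relative. Our lifting step solves the FOOBI equations in a different norm. We follow [HSS19] in dividing the algorithm into lifting and rounding. Our first rounding step adapts the Gaussian rounding with a variance constraint of [MSS16, SS17].

**Smoothed least singular values.** The bounds in [BCMV14, ADM+18, BCPV19, BEG+24] all lose powers of $d$, although some allow a larger constant in the rank. The survey [Vij20] notes that the right dependence on $d$ is unclear. Rudelson [Rud12] obtains the right order for fully random asymmetric products. Vershynin [Ver20] asks for sharp bounds, and for extensions to symmetric and non-centered tensors. We use his concentration inequality, and the splitting of coordinates into blocks from [BCMV14].

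**Resampling.** Independent "ghost" copies of a sample go back to [VC71]. Lemma 4.3 is related to random restriction and paving arguments [BT87, Tro08], and to the analysis of uniform row sampling in [CLM+15]. We do not know of an earlier use of these ideas to remove the loss in the leave-one-out method.

**Higher rank.** Beyond rank about $d^k$, even random tensors are hard for low-degree polynomials [Wei23]. Subexponential algorithms in that range, for orders 3 and 4, appear in [JMX26].

## 2 Overview of algorithm

Let $\rho=1$, let $A$ have columns $a_i^{\otimes k}$, and let $T=AA^\top$.

**Lifting.** The input determines $A$ up to an orthogonal change of basis in $\mathbb R^n$. The matrix $AXA^\top$ is a fully symmetric tensor when $X$ is diagonal, and generically only then. Solving this linear condition reveals the space of diagonal matrices, and hence the missing basis.

**Challenges of large singular values.** An error in one factor of $AXA^\top$ is multiplied by the other factor, and the adversary can make $\|A\|$ as large as it likes. We therefore measure the failure of symmetry after whitening both sides by $(T+I)^{-1/2}$. In this norm, errors are not amplified. The price is that we must prove, in the same weak norm, that off-diagonal $X$ are far from being solutions.

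**Challenges of the leave-one-out method.** It is not hard to show that each coefficient $X_{ij}$ is detected on its own. The standard passage from single coefficients to $\|X\|_F$ loses a factor of $n$.

To avoid this loss, the analysis draws $K$ independent perturbations of each base vector. The leave-one-out bounds still hold for the enlarged family, and the real instance is a random choice of one copy per base vector. These bounds say that the badly conditioned directions of the enlarged family are spread over many coordinates. A random choice discards most of their mass, so none of them survives.

**Rounding.** Gaussian rounding recovers the basis, which gives each $a_i^{\otimes k}$ in the whitened norm. Undoing the whitening would amplify the error again. Instead, a semidefinite program finds a contraction of $k-1$ modes that is small on the other components, and we read $a_i$ from the remaining mode.

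**Organization.** Sections 3 and 4 give notation and tools. Sections 5 and 6 analyze lifting and rounding under deterministic conditions, and Section 7 combines them. Section 8 verifies the conditions for smoothed components. Section 9 proves the lower bounds.

## 3 Preliminaries

Fix $k\ge2$ and let $d$ be large. The constants $c,C>0$ depend only on $k$ and the subgaussian bound, and may change from line to line. "With high probability" means with probability $1-O(d^{-10})$; any other fixed exponent would do. As is customary, we treat eigendecompositions and semidefinite programs as exact polynomial-time operations.

**Linear algebra.** We write $\|\cdot\|$ for Euclidean and spectral norms, and $X_{\rm off}$ for $X$ with its diagonal set to zero. Spaces of matrices carry the Frobenius inner product. A bound on $\|x\mp y\|$ is asserted for one of the two signs. For $H\succ0$, put
$$\|q\|_H=(q^\top Hq)^{1/2},\qquad \mathrm{rel}_H(M)=\|H^{-1/2}MH^{-1/2}\|_F .$$
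The square of $\mathrm{rel}_H$ is the quadratic form of $H^{-1}\otimes H^{-1}$, so it decreases when $H$ increases.

**Tensors.** We view a $2k$-tensor as a $d^k\times d^k$ matrix, and a $(2k+1)$-tensor as a $d^k\times d^{k+1}$ matrix. The space of fully symmetric $2k$-tensors is $\mathrm{Sym}$. We may assume that $E$ is a symmetric matrix.

Outside the statements of Sections 7 and 9 we rescale so that $\rho=1$, and write
$$v_i=a_i^{\otimes k},\qquad A=[v_1,\dots,v_n],\qquad T=AA^\top,\qquad H=T+I,\qquad \tilde H=\tilde T+I .$$

**Definition 3.1.** For $\sigma\in(0,1]$, the vectors $a_1,\dots,a_n$ are *$\sigma$-conditioned* if $\lambda_n(T)\ge\sigma$ and
$$\mathrm{rel}_H(AXA^\top-Q)\ge\sigma\|X_{\rm off}\|_F\qquad\text{for all }X\in\mathbb R^{n\times n},\ Q\in\mathrm{Sym}.$$

**Pseudo-expectations.** A degree-$2k$ pseudo-expectation is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2k$, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}f^2\ge0$ whenever $\deg f\le k$. Optimizing over these is a semidefinite program of size $d^{O(k)}$.

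## 4 Tools for analysis

### 4.1 Concentration inequalities

**Fact 4.1** ([Tro12] for (a) and (b), [Tro16] for (c)). *Let $X_j$ be independent random $N\times N$ matrices with sum $X$.*

- *(a) If $0\preceq X_j\preceq rI$ and $\|\mathbb EX\|\le\mu\le u$, then $\Pr(\|X\|\ge u)\le N(e\mu/u)^{u/r}$.*
- *(b) If $X_j=\xi_jB_j$, with $\xi_j$ standard Gaussian, $B_j$ fixed and symmetric, and $\sum_jB_j^2\preceq I$, then $\Pr(\|X\|\ge u)\le2Ne^{-u^2/2}$.*
- *(c) If $\mathbb EX_j=0$ and $\nu=\max(\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|)$, then*
$$(\mathbb E\|X\|^2)^{1/2}\le C\sqrt{\nu\log 2N}+C\log(2N)\,(\mathbb E\max_j\|X_j\|^2)^{1/2}.$$

**Fact 4.2** (Special case of [Ver20, Theorem 1.4]). *Let $x_1,\dots,x_r\in\mathbb R^m$ be independent, with independent subgaussian coordinates of mean zero and variance one. Let $U$ be a fixed subspace of $(\mathbb R^m)^{\otimes r}$ of dimension at least $m^r/2$. With probability at least $1-2e^{-cm/r}$, the projection of $x_1\otimes\dots\otimes x_r$ to $U$ has length at least $m^{r/2}/3$.*

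### 4.2 From leave-one-out distance to least singular value

**Lemma 4.3** (Random transversals). *Let $(w_\alpha)$ be at most $N$ vectors in a Euclidean space, partitioned into blocks indexed by $J\times[K]$, where $K\ge6$. Suppose that for some $\tau>0$,*
$$\Big\|\sum_\alpha x_\alpha w_\alpha\Big\|^2\ge\tau\sum_{\alpha\in B}x_\alpha^2\qquad\text{for every }x\text{ and every block }B .$$
*Choose $s_j\in[K]$ uniformly and independently for $j\in J$, and let $S$ be the union of the blocks $(j,s_j)$. For any $t>0$, with probability at least $1-N(2e/K)^{t/2}$,*
$$\Big\|\sum_\alpha x_\alpha w_\alpha\Big\|^2\ge\frac\tau t\|x\|^2\qquad\text{for every }x\text{ supported on }S .$$

*Proof.* Let $G$ be the Gram matrix and $D_B$ the coordinate projector onto $B$. The hypothesis says that $G\succeq\tau D_B$ for every block. Hence $G$ is invertible and
$$\|D_BG^{-1}D_B\|=\|G^{-1/2}D_BG^{-1/2}\|\le1/\tau .$$
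Put $\lambda=\tau/t$ and $R=\lambda(G+\lambda I)^{-1}$, so that $R\preceq I$ and $R\preceq\lambda G^{-1}$.

The independent positive semidefinite matrices $X_j=R^{1/2}D_{(j,s_j)}R^{1/2}$ have norm at most $1/t$. Their expectations sum to $R/K\preceq I/K$. By Fact 4.1(a), with the stated probability,
$$\|D_SRD_S\|=\Big\|\sum_jX_j\Big\|\le\tfrac12 .$$
For $x$ supported on $S$, Cauchy–Schwarz now gives
$$\|x\|^4\le(x^\top Rx)(x^\top R^{-1}x)\le\tfrac12\|x\|^2\big(\|x\|^2+x^\top Gx/\lambda\big).$$
Rearranging gives $x^\top Gx\ge\lambda\|x\|^2$. ∎

## 5 Lifting

> **Algorithm 1: lift$(\tilde T,n)$**
>
> 1. From the top $n$ eigenpairs $(\tilde U,\tilde\Lambda)$ of $\tilde T$, form $\tilde A=\tilde U\tilde\Lambda^{1/2}$.
> 2. For symmetric $n\times n$ matrices $X$, let $F(X)=\min_{Q\in\mathrm{Sym}}\mathrm{rel}_{\tilde H}(\tilde AX\tilde A^\top-Q)$. Compute the quadratic form $F^2$ by least squares.
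> 3. Output $\tilde A$ and the projector $\tilde\Phi$ onto the span of the bottom $n$ eigenvectors of $F^2$.

**Lemma 5.1** (Correctness of lift). *Let $a_1,\dots,a_n$ be $\sigma$-conditioned, and suppose $\delta=\|E\|/\sigma^2\le1/10$. Then $\|\tilde A\tilde A^\top-T\|\le2\|E\|$, $\tilde A^\top\tilde A\succeq(\sigma/2)I$, and $\|H^{-1/2}\tilde A\|\le1$. Moreover, there is an orthogonal matrix $O$ with columns $o_i$ such that*
$$\|H^{-1/2}(\tilde AO-A)\|\le5\sigma\delta,\qquad\|\tilde\Phi-\Phi\|\le50\delta,$$
*where $\Phi$ is the projector onto $\mathrm{span}\{o_io_i^\top\}$.*

*Proof.* The first two claims follow from Weyl's inequality. The third follows from $\tilde A\tilde A^\top\preceq T+2\|E\|I\preceq H$.

Let $A^+$ be the pseudoinverse of $A$, and let $R=A^+\tilde A$. Since $A^+TA^{+\top}=I$, we have $\|RR^\top-I\|\le2\|E\|/\sigma=2\sigma\delta$. The polar decomposition gives an orthogonal $O$ with $\|RO-I\|\le2\sigma\delta$.

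The projector $P=I-AA^+$ annihilates $T$, so $\|P\tilde A\tilde A^\top\|\le2\|E\|$. Therefore $\|P\tilde A\|\le2\|E\|/\sqrt{\sigma/2}\le3\sigma\delta$. The bound on $\tilde AO-A$ now follows from $\|H^{-1/2}A\|\le1$ and the identity
$$\tilde AO-A=A(RO-I)+P\tilde AO .$$

Write $X'=O^\top XO$. Replacing the two factors $\tilde AO$ by $A$ one at a time gives
$$\mathrm{rel}_H(\tilde AX\tilde A^\top-AX'A^\top)\le10\sigma\delta\|X\|_F .$$
Also $H/2\preceq\tilde H\preceq2H$, so $\mathrm{rel}_H$ and $\mathrm{rel}_{\tilde H}$ agree within a factor of 2.

If $X'$ is diagonal, then $AX'A^\top\in\mathrm{Sym}$, and so $F(X)\le20\sigma\delta\|X\|_F$. Such $X$ form an $n$-dimensional space. By the min-max principle, the same bound holds on the range of $\tilde\Phi$. For $X$ in that range, Definition 3.1 gives
$$\sigma\|X'_{\rm off}\|_F\le2F(X)+10\sigma\delta\|X\|_F\le50\sigma\delta\|X\|_F .$$
Thus $\|(I-\Phi)\tilde\Phi\|\le50\delta$. For projectors of equal rank, this norm equals $\|\tilde\Phi-\Phi\|$. ∎

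## 6 Rounding

### 6.1 Recovering the hidden basis

Let $(B_s)$ be an orthonormal basis of the symmetric $n\times n$ matrices.

> **Algorithm 2: round$(\tilde\Phi)$**
>
> 1. Find a linear operator $\Psi$ on symmetric matrices with $\|\Psi-\tilde\Phi\|\le0.01$ and $\sum_s\Psi(B_s)^2\preceq I$. Both conditions are semidefinite constraints.
> 2. Repeat $(4n)^C\log d$ times. Draw a standard Gaussian combination $G$ of the $B_s$, and let $x$ be the top unit eigenvector of $\Psi(G)$. If the top eigenvalue of $\tilde\Phi(xx^\top)$ is at least $0.7$, record its top unit eigenvector.
> 3. Output a maximal set of recorded vectors whose pairwise inner products are at most $1/2$ in absolute value.

**Lemma 6.1.** *If $\|\tilde\Phi-\Phi\|\le\beta\le0.01$, then with high probability Algorithm 2 outputs $n$ vectors which, after relabeling, satisfy $\|\tilde o_i\mp o_i\|\le4\beta$.*

*Proof.* The sum in step 1 does not depend on the basis, and it equals $I$ for $\Psi=\Phi$. So the program is feasible, and every solution has $\|\Psi-\Phi\|\le0.02$.

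Fix $i$ and write $G=\xi\,o_io_i^\top+G'$, where $\xi$ is standard Gaussian and independent of $G'$. Then $\mathbb E\Psi(G')^2\preceq I$. By Fact 4.1(b), $\|\Psi(G')\|\le u:=\sqrt{2\log4n}$ with probability at least $1/2$. Independently, $\xi\ge10u$ with probability $(4n)^{-O(1)}$.

When both events occur, $\|\Psi(G)/\xi-o_io_i^\top\|\le0.12$, and so $\langle x,o_i\rangle^2\ge0.76$. With high probability, this happens for every $i$ in some repetition.

For any unit $x$, the matrix $\tilde\Phi(xx^\top)$ is within $\beta$ of $\sum_j\langle x,o_j\rangle^2o_jo_j^\top$. Thus the vectors just described pass the test in step 2. Conversely, if $x$ passes, then one coefficient $\langle x,o_j\rangle^2$ is at least $0.69$ and the others are at most $0.31$. By the Davis–Kahan theorem, the sine of the angle between the recorded vector and $o_j$ is at most $\beta/0.39$. Their distance up to sign is therefore at most $4\beta$. Step 3 keeps exactly one vector for each $j$. ∎

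### 6.2 Extracting components from whitened estimates

We are given $Y\approx a^{\otimes k}$ and an orthogonal projector $\Pi$ on $\mathbb R^d$, and we want to estimate $\Pi a$. The main case is $\Pi=I$.

For $\ell\in\mathbb R^d$, define the $d\times d$ matrix $H[\ell]$ by $x^\top H[\ell]x=\|x\otimes\ell^{\otimes(k-1)}\|_H^2$, and define $\tilde H[\ell]$ likewise. In matrix products, we view $k$-tensors as $d\times d^{k-1}$ matrices. Put $y(\ell)=Y\ell^{\otimes(k-1)}$.

> **Algorithm 3: extract$(Y,\tilde H,\Pi)$**
>
> 1. Minimize $\theta^2$ over $\theta\ge1$, signs $s=\pm1$, and degree-$2k$ pseudo-expectations in $\ell\in\mathbb R^d$, subject to
> $$\tilde{\mathbb E}(\langle Y,\ell^{\otimes k}\rangle-s)^2=0,\qquad\tilde{\mathbb E}\|\ell^{\otimes k}\|_{\tilde H}^2\le\theta^2,\qquad\Pi\,\tilde{\mathbb E}\big(\tilde H[\ell]-8y(\ell)y(\ell)^\top\big)\Pi\preceq\theta^2I .$$
> 2. Let $\Xi=\tilde{\mathbb E}\,\ell^{\otimes(k-1)}(\ell^{\otimes(k-1)})^\top$ and $B=\Pi Y\Xi^{1/2}$.
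> 3. Output $\hat a=Bx$, where $x$ is the top unit right singular vector of $B$.

For $\theta_0\ge1$, call $\ell_0\in\mathbb R^d$ a *$\theta_0$-witness* for $(a,\Pi)$ if
$$\langle\ell_0,a\rangle=1,\qquad\|\ell_0^{\otimes k}\|_H\le\theta_0,\qquad\Pi(H[\ell_0]-aa^\top)\Pi\preceq\theta_0^2I .$$

**Lemma 6.2.** *Suppose that $H/2\preceq\tilde H\preceq2H$, that $\|H^{-1/2}(Y\mp a^{\otimes k})\|\le\delta$, and that $(a,\Pi)$ has a $\theta_0$-witness with $\delta\theta_0\le c$. Then there is a scalar $\lambda$ with*
$$\|\hat a-\lambda\Pi a\|\le C\delta\theta_0,\qquad\big||\lambda|-1\big|\le C\delta\theta_0 .$$

*Proof.* We may assume that $\delta>0$. By the symmetry in $s$, we may also assume that $Y=a^{\otimes k}+\Delta$, where
$$\langle\Delta,q\rangle^2\le\delta^2\|q\|_H^2\quad\text{for all }q. \tag{1}$$
This is an inequality between quadratic forms in $q$, so it also holds under $\tilde{\mathbb E}$ when $q$ has degree at most $k$ in $\ell$.

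*The optimum is small.* Write $y=y(\ell_0)=a+z$. By (1), $zz^\top\preceq\delta^2H[\ell_0]$, and hence $aa^\top\preceq2yy^\top+2\delta^2H[\ell_0]$. Substitute this into the witness condition and absorb the last term. On the range of $\Pi$ we obtain
$$\tilde H[\ell_0]\preceq2H[\ell_0]\preceq8yy^\top+4\theta_0^2I .$$
Also $|\langle Y,\ell_0^{\otimes k}\rangle-1|\le\delta\theta_0\le1/2$. Rescale $\ell_0$ so that this inner product is 1. Evaluation at the rescaled point is feasible with $\theta=4\theta_0$. So the optimum satisfies $\theta\le4\theta_0$.

*The scale is correct.* Let $r=\langle a,\ell\rangle$. The first two constraints and (1) give $\tilde{\mathbb E}(r^k-s)^2\le4\delta^2\theta^2$. For all real $r$ and all $u\in(0,1]$,
$$|r^{2k-2}-1|\le|r^{2k}-1|\le(r^k-s)^2+2|r^k-s|\le u+\tfrac2u(r^k-s)^2 .$$
Nonnegative univariate polynomials are sums of squares, so the resulting upper and lower bounds on $r^{2k-2}-1$ hold under $\tilde{\mathbb E}$. Taking $u=\delta\theta$, the vector $w=\Xi^{1/2}a^{\otimes(k-1)}$ satisfies
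$$\big|\|w\|^2-1\big|=|\tilde{\mathbb E}r^{2k-2}-1|\le9\delta\theta .$$

*The matrix $B$ is nearly rank one.* Write $\bar a=\Pi a$ and $B=\bar aw^\top+R$, where $R=\Pi\Delta\Xi^{1/2}$. Let $M=\Pi\,\tilde{\mathbb E}H[\ell]\,\Pi$. By (1), $RR^\top\preceq\delta^2M$. The third constraint gives
$$M\preceq16BB^\top+2\theta^2I\preceq32\|w\|^2\bar a\bar a^\top+32\delta^2M+2\theta^2I .$$
Hence $RR^\top\preceq C^2\delta^2(\bar a\bar a^\top+\theta^2I)$. It follows that $R$ equals $C\delta\,[\bar a,\ \theta I]$ times a matrix of norm at most 1. Therefore
$$B=\bar a\bar w^\top+\bar R,\qquad\|\bar w-w\|\le C\delta,\qquad\|\bar R\|\le C\delta\theta .$$

Now $\hat a=\langle\bar w,x\rangle\bar a+\bar Rx$, while $\|\hat a\|=\|B\|\ge\|\bar w\|\|\bar a\|-\|\bar R\|$. So $(\|\bar w\|-|\langle\bar w,x\rangle|)\|\bar a\|\le2\|\bar R\|$. For $\lambda=\pm\|\bar w\|$ with the appropriate sign, this gives $\|\hat a-\lambda\bar a\|\le3\|\bar R\|$. ∎

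## 7 Combining lift and round

> **Algorithm 4: decompose$(\tilde T,n,\rho,\Pi)$**
>
> 1. Rescale so that $\rho=1$. Compute $(\tilde A,\tilde\Phi)=\text{lift}(\tilde T,n)$ and $(\tilde o_i)=\text{round}(\tilde\Phi)$.
> 2. Let $p_i=\tilde A(\tilde A^\top\tilde A)^{-1}\tilde o_i$ and $\hat a_i=\text{extract}(\tilde A\tilde o_i,\tilde H,\Pi)$.
> 3. Undo the rescaling, and output all $p_i$ and $\hat a_i$.

The load on the directions in the range of $\Pi$ is measured by
$$\Gamma=\sum_j\|a_j\|^{2k-2}a_ja_j^\top,\qquad\gamma_\Pi^2=\frac1{\rho^{2k}}\Big(\frac{\log d}d\Big)^{k-1}\Big(\|\Pi\Gamma\Pi\|+\frac{\log d}d\operatorname{Tr}\Gamma\Big).$$
We write $\gamma=\gamma_I$.

**Theorem 7.1.** *Let $n\le cd^k$, and let $a_1,\dots,a_n$ be $\rho$-smoothed, with any $\rho>0$ and any base. With high probability over the perturbations, the following holds for every projector $\Pi$ and every $E$ with*
$$\varepsilon:=CL^2\,\|E\|/\rho^{2k}\le1 .$$
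*Algorithm 4 runs in polynomial time and, with high probability and after relabeling, its output satisfies:*

- *(a) (Isolation.) For each $i$, $\|p_i\|\le C\sqrt L/\rho^k$, and the vector $(\langle p_i,a_j^{\otimes k}\rangle)_{j\le n}$ is within Euclidean distance $\varepsilon$ of $\pm e_i$.*
- *(b) (Recovery.) If $\varepsilon'=\varepsilon(1+\gamma_\Pi)\le1$, then there are scalars $\lambda_i$ with*
$$\|\hat a_i-\lambda_i\Pi a_i\|\le\varepsilon'\rho,\qquad\big||\lambda_i|-1\big|\le\varepsilon' .$$
- *(c) (Recovery with the next moment.) For any $\tilde T'=\sum_ja_j^{\otimes(2k+1)}+E'$, the contraction of $\tilde T'$ with $p_i\otimes p_i$ is within $3\varepsilon\max_j\|a_j\|+CL\|E'\|/\rho^{2k}$ of $a_i$.*

*Proof.* Let $\rho=1$. By Theorem 8.1, the components are $\sigma$-conditioned with $\sigma=c/L$. By Lemma 8.3, every pair $(a_i,\Pi)$ has a $C(1+\gamma_\Pi)$-witness. Neither event involves $E$. Put $\delta=\|E\|/\sigma^2$. Choosing the constant in $\varepsilon$ large makes $\delta$ as small a constant multiple of $\varepsilon$ as we wish.

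Lemmas 5.1 and 6.1 give $\|\tilde o_i\mp o_i\|\le200\delta$. Hence $\|H^{-1/2}(\tilde A\tilde o_i\mp v_i)\|\le205\delta$, and Lemma 6.2 proves (b).

For (a), we have $\tilde A^\top p_i=\tilde o_i$ and $\|p_i\|^2\le2/\sigma$. Since $H\preceq\tilde A\tilde A^\top+2I$, it follows that $\|p_i\|_H^2\le5/\sigma$. Therefore
$$\|A^\top p_i-O^\top\tilde o_i\|=\|(A-\tilde AO)^\top p_i\|\le5\sigma\delta\sqrt{5/\sigma}\le12\delta .$$
The vector $O^\top\tilde o_i$ is within $200\delta$ of $\pm e_i$, which proves (a).

For (c), the contraction equals $\sum_j\langle p_i,v_j\rangle^2a_j$, up to an error of $\|E'\|\|p_i\|^2$. By (a), the coefficients in this sum are within $2\varepsilon+\varepsilon^2$ of $e_i$ in $\ell_1$ norm. ∎

To obtain the special case in Section 1.1, suppose $\|b_i\|\le1$ and $\rho\le1$. With high probability, $\|a_i\|\le3$ for all $i$ and $\|\sum_ig_ig_i^\top\|=O(1+n/d)$. So
$$\operatorname{Tr}\Gamma=O(n),\qquad\|\Gamma\|=O\Big(\Big\|\sum_ib_ib_i^\top\Big\|+1+n/d\Big).$$
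Under the hypotheses of part 1, this gives $\gamma=O(1)$.

**Remark 7.2** (Discarding the loaded directions). The matrix $\Gamma$ is a partial trace of $T$, so the same partial trace of $\tilde T$ is within $d^{k-1}\|E\|\le d^{k-1}\rho^{2k}$ of it. Let $\Pi$ project onto the eigenvectors of this estimate with eigenvalue at most $2d^{k-1}\rho^{2k}$. Then $\|\Pi\Gamma\Pi\|\le3d^{k-1}\rho^{2k}$, and the range of $\Pi$ has codimension at most $\operatorname{Tr}\Gamma/(d^{k-1}\rho^{2k})$.

For any base in the unit ball, constant $\rho$ and $n\le d^{k-\eta}$, this discards $O(n/d^{k-1})$ directions and gives $\gamma_\Pi=O(\log^{(k-1)/2}d)$.

In learning problems the next moment is usually available, so no condition on the load is needed.

**Corollary 7.3.** *Let $a_1,\dots,a_n$ be $\rho$-smoothed, with $\|b_i\|\le1$, $\rho\le1$ and $n\le cd^k$. For $\zeta\in(0,1)$, all means of the mixture $\frac1n\sum_i\mathcal N(a_i,I)$ can be learned to accuracy $\zeta$, with probability $0.9$, in polynomial time from $N=\tilde O(n^2d^k/(\rho^{4k}\zeta^2))$ samples.*

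*Proof.* For a sample $x$, the Hermite tensor $\mathrm{He}_r(x)$ has mean $\frac1n\sum_ia_i^{\otimes r}$. Expanding around each $a_i$ and using orthogonality shows that $\mathbb E\langle\mathrm{He}_r(x),Q\rangle^2\le C\|Q\|_F^2$ for $r\le2k+1$. As a matrix, $\mathrm{He}_{2k}(x)$ therefore satisfies $\|\mathbb E\,\mathrm{He}_{2k}(x)^2\|\le Cd^k$. Its norm is at most $C(d+\|x\|^2)^k$.

By Fact 4.1(c), $n$ times its empirical mean estimates $T$ with error $\tilde O(n\sqrt{d^k/N})$. So Theorem 7.1 applies with $\varepsilon=c\zeta$. On fresh samples, each coordinate of the contraction of $n\,\mathrm{He}_{2k+1}(x)$ with $p_i\otimes p_i$ has variance $O(n^2\|p_i\|^4)$. Coordinatewise median-of-means estimates all these contractions to accuracy $\zeta/2$, and part (c) finishes the proof. ∎

## 8 Condition number of smoothed tensors

**Theorem 8.1.** *If $a_1,\dots,a_n$ are $1$-smoothed and $n\le cd^k$, then with high probability they are $(c/L)$-conditioned.*

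We first control one coefficient at a time, and then apply Lemma 4.3 to columns and to rows.

### 8.1 Detecting one coefficient

Let $m=\lfloor d/2k\rfloor$.

**Lemma 8.2.** *Let $(a_\alpha)_{\alpha\in\Omega}$ be $1$-smoothed, with $2\le|\Omega|\le m^k/16$. Let $A_\Omega$ have columns $v_\alpha=a_\alpha^{\otimes k}$, and let $H_\Omega=A_\Omega A_\Omega^\top+I$. With probability at least $1-e^{-cd}$, for all $\alpha\ne\beta$, all vectors $x$, all matrices $X$ and all $Q\in\mathrm{Sym}$,*
$$\|A_\Omega x\|\ge c|x_\alpha|,\qquad\mathrm{rel}_{H_\Omega}(A_\Omega XA_\Omega^\top-Q)\ge c|X_{\alpha\beta}| .$$

*Proof.* By a union bound, we may fix $\alpha\neq\beta$. Choose disjoint sets $D_1,\dots,D_{2k}$ of $m$ coordinates each. Let $U$ be the space of tensors $P\in\mathbb R^{D_1}\otimes\dots\otimes\mathbb R^{D_{2k}}$ that satisfy the following conditions.

1. For each $\omega\notin\{\alpha,\beta\}$ and each of the four sets
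$$\{1,\dots,k\},\quad\{k+1,\dots,2k\},\quad\{1,\dots,k-1,k+1\},\quad\{k,k+2,\dots,2k\},$$
contracting $P$ with $a_\omega$ in all modes of the set gives zero.
2. Contracting any single mode $s\le k$ with $a_\beta$ or with $b_\alpha$ gives zero.
3. Contracting any single mode $s>k$ with $a_\alpha$ or with $b_\beta$ gives zero.

These are at most $4|\Omega|m^k+4km^{2k-1}\le m^{2k}/2$ linear conditions. Let
$$z=g_\alpha|_{D_1}\otimes\dots\otimes g_\alpha|_{D_k}\otimes g_\beta|_{D_{k+1}}\otimes\dots\otimes g_\beta|_{D_{2k}} .$$
The space $U$ involves $g_\alpha$ only on $D_{k+1},\dots,D_{2k}$, and $g_\beta$ only on $D_1,\dots,D_k$. So $z$ is independent of $U$.

Let $P$ be the projection of $z$ to $U$. By Fact 4.2 and concentration of the norm, with probability $1-e^{-cd}$ we have $\|g_\alpha\|,\|g_\beta\|\le2$ and $c\le\|P\|_F\le C$.

View $P$ as a matrix. By the three conditions, $v_\omega^\top P=0$ unless $\omega=\alpha$, and $Pv_\omega=0$ unless $\omega=\beta$. In the two surviving contractions, the base vector drops out by conditions 2 and 3. Hence
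$$\|v_\alpha^\top P\|\le C,\qquad\|Pv_\beta\|\le C,\qquad v_\alpha^\top Pv_\beta=\langle P,z\rangle=\|P\|_F^2 .$$
Taking the inner product of $A_\Omega x$ with $Pv_\beta$ proves the first inequality.

Let $P'$ be $P$ with modes $k$ and $k+1$ exchanged. The products $v_\omega^\top P'$ and $P'v_\omega$ are the contractions of $P$ over the last two sets in condition 1. Since $k\ge2$, each of these sets meets both $\{1,\dots,k\}$ and $\{k+1,\dots,2k\}$. So both products vanish for every $\omega$, including $\alpha$ and $\beta$.

The tensor $Z=P-P'$ is orthogonal to $\mathrm{Sym}$. Therefore
$$\langle Z,\ A_\Omega XA_\Omega^\top-Q\rangle=\|P\|_F^2\,X_{\alpha\beta}.$$
On the other hand,
$$\|H_\Omega^{1/2}ZH_\Omega^{1/2}\|_F^2=\|Z\|_F^2+\|A_\Omega^\top Z\|_F^2+\|ZA_\Omega\|_F^2+\|A_\Omega^\top ZA_\Omega\|_F^2\le C .$$
Cauchy–Schwarz gives the second inequality. ∎

### 8.2 Putting it together

*Proof of Theorem 8.1.* Let $K=\lfloor m^k/16n\rfloor$ and $\Omega=[n]\times[K]$. Draw $K$ independent copies $a_{(i,1)},\dots,a_{(i,K)}$ of each $a_i$, and then draw independent uniform indices $s_i\in[K]$. The selected vectors $a_{(i,s_i)}$ have the same joint law as $a_1,\dots,a_n$, so it suffices to prove the theorem for them.

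Fix copies that satisfy Lemma 8.2, with its constant written as $\sqrt\tau$. Only the $s_i$ remain random.

Since $d^k/n$ exceeds a large constant, $K/2e\ge(d^k/n)^{1/2}$. Put $t=C_0L$. We will apply Lemma 4.3 at most $d^{2k+1}$ times, to at most $d^{2k}$ vectors each time. Each application fails with probability at most
$$d^{2k}(d^k/n)^{-t/4}=d^{2k-C_0/4}.$$
For a large constant $C_0$, all of them succeed with high probability.

First apply the lemma to the vectors $v_\alpha$, with singleton blocks. This gives $\lambda_n(T)\ge\tau/t$.

Next fix a partition $[n]=J_1\sqcup J_2$. For $r=1,2$, let $\Omega_r=J_r\times[K]$, and let $S_r\subseteq\Omega_r$ be the selected indices. Give matrices the inner product with norm $\mathrm{rel}_{H_\Omega}$. Let $\pi$ be the orthogonal projection away from
$$\mathrm{Sym}+\mathrm{span}\{v_\alpha v_\beta^\top:(\alpha,\beta)\notin\Omega_1\times\Omega_2\}.$$
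For $(\alpha,\beta)\in\Omega_1\times\Omega_2$, put $w_{\alpha\beta}=\pi(v_\alpha v_\beta^\top)$, and write $w(X)=\sum X_{\alpha\beta}w_{\alpha\beta}$. Lemma 8.2 says that $\|w(X)\|^2\ge\tau X_{\alpha\beta}^2$ for each such pair.

*Selecting columns.* Fix $\alpha\in\Omega_1$. Project the vectors $(w_{\alpha\beta})_{\beta\in\Omega_2}$ away from the span of all other rows. They still satisfy the hypothesis of Lemma 4.3, with singleton blocks and constant $\tau$. Apply the lemma for every $\alpha$, using the randomness of $S_2$. We obtain
$$\|w(X)\|^2\ge\frac\tau t\sum_\beta X_{\alpha\beta}^2\qquad\text{for all }\alpha\in\Omega_1\text{ and all }X\text{ supported on }\Omega_1\times S_2 .$$

*Selecting rows.* Condition on $S_2$. The last display is the hypothesis of Lemma 4.3, with rows as blocks and constant $\tau/t$. The set $S_1$ is independent of $S_2$, so a further application gives
$$\|w(X)\|^2\ge\frac\tau{t^2}\|X\|_F^2\qquad\text{for all }X\text{ supported on }S_1\times S_2 .$$

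Now take any $X\in\mathbb R^{n\times n}$ and $Q\in\mathrm{Sym}$. Applying $\pi$ to $AXA^\top-Q$ leaves only the terms indexed by $J_1\times J_2$. Since $H\preceq H_\Omega$,
$$\mathrm{rel}_H(AXA^\top-Q)^2\ge\mathrm{rel}_{H_\Omega}(AXA^\top-Q)^2\ge\frac\tau{t^2}\sum_{i\in J_1,\,j\in J_2}X_{ij}^2 . \tag{2}$$

*Averaging over partitions.* Label $[n]$ by distinct nonzero vectors of $\mathbb F_2^q$, where $2^q\le2n$. Each linear functional on $\mathbb F_2^q$ defines a partition, with $J_1$ the set where it equals 1. Every ordered pair $i\ne j$ lies in $J_1\times J_2$ for exactly a quarter of the functionals. Averaging (2) over them gives
$$\mathrm{rel}_H(AXA^\top-Q)\ge\frac{\sqrt\tau}{2t}\|X_{\rm off}\|_F .\qquad∎$$

### 8.3 Witnesses

**Lemma 8.3.** *In the setting of Theorem 8.1, with high probability every pair $(a_i,\Pi)$ has a $C(1+\gamma_\Pi)$-witness.*

*Proof.* Let $g'$ be the projection of $g_i$ away from $b_i$, and let $\ell_0=g'/\|g'\|^2$. Then $\langle\ell_0,a_i\rangle=1$. With high probability $\|g'\|\ge1/2$. Since $g'$ is subgaussian and independent of $a_j$ for $j\ne i$, we also have with high probability that
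$$|\langle\ell_0,a_j\rangle|\le C\|a_j\|\sqrt{\log d/d}\qquad\text{for all }j\ne i .$$
It follows that
$$\|\ell_0^{\otimes k}\|_H^2=\|\ell_0\|^{2k}+\sum_j\langle\ell_0,a_j\rangle^{2k}\le C+C\Big(\frac{\log d}d\Big)^k\operatorname{Tr}\Gamma$$
and
$$H[\ell_0]-a_ia_i^\top=\|\ell_0\|^{2k-2}I+\sum_{j\ne i}\langle\ell_0,a_j\rangle^{2k-2}a_ja_j^\top\preceq CI+C\Big(\frac{\log d}d\Big)^{k-1}\Gamma .$$
These bounds give the witness conditions for every $\Pi$. A union bound over $i$ finishes the proof. ∎

## 9 Lower bounds

In this section the perturbations are Gaussian, and estimators may use unlimited time.

For the zero base, the error $E=-a_1^{\otimes2k}$ has norm $(1+o(1))\rho^{2k}$ and makes the input independent of $a_1$. So the threshold $\rho^{2k}$ cannot be improved.

We next consider accuracy below this threshold. An estimator has *amplification $F$* on a base if, for some $\varepsilon_0>0$, the following holds with probability at least $1/2$: for all $\|E\|\le\varepsilon_0$, it recovers every component, up to signs and order, within $F\|E\|$.

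**Lemma 9.1.** *Suppose that with probability at least $0.9$ there is a direction $\dot a=(\dot a_1,\dots,\dot a_n)$, with $\|\dot a_1\|=1$, along which the derivative of $T(a)=\sum_ia_i^{\otimes2k}$ has spectral norm at most $\mu$. Then every estimator has amplification at least $1/\mu$.*

*Proof.* Let $\mathcal G$ be the set of tuples on which the estimator succeeds. Choose a Lebesgue density point $a\in\mathcal G$ at which such a direction exists, and whose components are nonzero and distinct up to sign. There are points $a'=a+h\dot a+o(h)$ in $\mathcal G$ with $h\to0$.

On input $T(a')$, the estimator returns $a'$ exactly. The same input equals $T(a)+E$ with $\|E\|\le\mu h+o(h)$. Hence $h\le F\mu h+o(h)$. ∎

For the zero base, moving only $a_1$ gives $F\ge c/\rho^{2k-1}$. This matches Theorem 7.1(b) when $L$ and $\gamma$ are bounded. The next theorem shows that the factor $1+\gamma$ cannot be dropped.

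**Theorem 9.2.** *Let $k=2$, $\rho=1$ and $n=\Theta(d^2)$. Take $b_1=0$ and $b_2=\dots=b_n=b$, for a unit vector $b$. Every estimator has amplification $\tilde\Omega(\sqrt d)$ on this base.*

For $n\le cd^2$, Theorem 7.1(b) gives amplification $\tilde O(\sqrt d)$ on every base in the unit ball, so the bounds match.

*Proof.* Identify symmetric tensors with forms in $x$. Condition on $a_1$, which has length $\Theta(1)$ with high probability. Put $u=a_1/\|a_1\|$, $s=\langle u,x\rangle$ and $t=\langle b,x\rangle$. Let
$$\mathcal T=\Big\{\sum_{j\ge2}\varphi_j(x)\langle a_j,x\rangle^3:\ \varphi_j\text{ linear}\Big\},$$
and write $f\approx0$ if $f$ is within $\tilde O(d^{-1/2})$ of $\mathcal T$ in spectral norm. By Lemma 9.1 with $\dot a_1=b$, it suffices to show that $ts^3\approx0$.

Split the indices $j\ge2$ into three groups of size $\Theta(d^2)$. In each group, the forms $\langle a_j,x\rangle$ are independent copies of $t+g$, where $g=\langle\xi,x\rangle/\sqrt d$ and $\xi\sim\mathcal N(0,I)$. Let $\mathcal D$ denote the empirical mean over the group minus the expectation. For any linear form $\varphi$ depending on $\xi$,
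$$\mathbb E[\varphi(t+g)^3]+\mathcal D[\varphi(t+g)^3]\in\mathcal T. \tag{3}$$

We use the following two estimates a bounded number of times. By Markov's inequality, each use succeeds with probability $0.999$.

- **(F)** $\|\mathcal Df\|_F=O\big((\mathbb E\|f\|_F^2)^{1/2}/d\big)$.
- **(S)** Let $f=d\,h(\xi)\,l_1l_2l_3l_4$, where $h$ is a polynomial of degree at most 2 with $\mathbb Eh^2=O(1)$. Suppose that at most one $l_r$ is a fixed unit vector, and that the others have the form $B_r\xi/\sqrt d$ with $\|B_r\|=\tilde O(1)$. Then $\|\mathcal Df\|=\tilde O(d^{-1/2})$.

Estimate (F) is a variance computation. For (S), each ordering of the four factors reshapes to a matrix $X=d\,h\,(l\otimes l')(l''\otimes l''')^\top$. Each side contains a random factor. So $\mathbb E\langle Q,l\otimes l'\rangle^2=\tilde O(1/d)$ whenever $\|Q\|_F=1$, and likewise on the other side. When both factors are random, this uses $\mathbb E(\xi^\top N\xi)^2\le(d+2)\|N\|_F^2$. Hölder's inequality and Gaussian hypercontractivity give $\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|=\tilde O(d)$. The largest $\|X\|$ in a group has root mean square $\tilde O(d)$. Fact 4.1(c) now gives (S).

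*First group.* Let $h=\langle u,\xi\rangle^2-1$ and $\varphi=d\,h\,s$. The expectation in (3) is $6ts^3$. The deviation has three parts:

- The terms $t^3+3t^2g$ contribute $t^2q_1$, where $q_1$ is a quadratic form with $\|q_1\|_F=O(1)$, by (F).
- The term $3tg^2$ contributes $3ts\,x^\top Mx$, where $M=\mathcal D[h\,\xi\xi^\top]$. By Fact 4.1(c), $\|M\|=\tilde O(d^{-1/2})$.
- The term $g^3$ contributes $\tilde O(d^{-1/2})$ in spectral norm, by (S).

Hence $6ts^3+3ts\,x^\top Mx+t^2q_1\approx0$.

*Second group.* Let $\varphi=d\,(\langle u,\xi\rangle\langle M\xi,x\rangle-\langle Mu,x\rangle)$. The expectation in (3) is $6ts\,x^\top Mx$. Since $\|M\|_F=\tilde O(1)$, the terms $t^3+3t^2g$ contribute a deviation $t^2q_2$ with $\|q_2\|_F=\tilde O(1)$, by (F).

The terms $3tg^2+g^3$ contribute a deviation of spectral norm $\tilde O(d^{-1/2})$. This follows from (S) for the first summand of $\varphi$, and from (F) for the second. Hence $6ts\,x^\top Mx+t^2q_2\approx0$.

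Combining the two groups, $ts^3-t^2q\approx0$ for some $q=x^\top Nx$, with $N$ symmetric and $\|N\|_F=\tilde O(1)$.

*Third group.* Let $\varphi=\sqrt d\,\langle N\xi,x\rangle/3$. The expectation in (3) is $t^2q+q\|x\|^2/d$. Its second term has Frobenius norm $\tilde O(d^{-1/2})$, and by (F) so does the deviation. Hence $t^2q\approx0$, and therefore $ts^3\approx0$. ∎
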